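# Sharp kernel-independent conditions for predictivity of least-squares classifiers, and counterexamples for support vector machines

Claude

*Autonomous unpublished manuscript*

**A learning algorithm generalizes when its training error predicts its error on new examples. Poggio, Rifkin, Mukherjee and Niyogi [1] showed that a leave-one-out property, CVEEE$_{\rm loo}$ stability, guarantees this. They applied the result to square-loss regularization and support vector machines (SVMs). That application concerns continuous losses and leaves open whether the number of classification mistakes generalizes. Here we determine when it does, for continuous kernels with positive diagonal on compact domains, no offset, and regularization parameters $0<\lambda_n\le1$. The least-squares classifier is stable and generalizes for all such kernels, uniformly over distributions, exactly when $\liminf\lambda_n>0$. It does so for all such kernels and each fixed distribution exactly when $\liminf\sqrt n\,\lambda_n>0$. No margin or noise condition is needed. For the SVM even a constant parameter can fail. With the histogram intersection kernel in the plane and one fixed distribution, its mean training error eventually stays more than $0.01$ below the Bayes error whenever $\lambda_n\le10^{-4}$ and $n\lambda_n\to\infty$.**

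Many learning systems end in a decision, such as whether a tumour is malignant. A kernel machine reaches that decision in two steps. It fits a real-valued function $f_S$ to a training set $S$ by minimizing a convex loss plus a penalty, and then it reports the sign of $f_S$. The user usually judges the result by counting wrong signs (see Box 1 for definitions).

The first step is well understood. Deleting one of $n$ examples moves $f_S$ by $O(1/(n\lambda_n))$ on average, so every bounded Lipschitz loss generalizes as soon as $n\lambda_n\to\infty$ [3, 6]. Estimates of this kind are the basis on which ref. 1 lists regularization and SVMs among the stable algorithms.

They do not control the second step, because an arbitrarily small movement can change a sign. Conditions on the hypothesis space do not control it either. The sign is insensitive to scale, so the signs of the functions in any ball about the origin of an infinite-dimensional kernel space have infinite VC dimension. The usual remedy is to count training examples with small margin as errors (Box 2). We ask instead whether the ordinary training error is itself predictive.

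---

**Box 1. Formal definitions for kernel classifiers**

**Kernels.** The input space $X$ is a compact subset of a Euclidean space. A kernel $K$ on $X$ is *regular* if it is continuous and positive semidefinite and $K(x,x)>0$ for all $x$. Its reproducing kernel Hilbert space is $\mathcal H$, and $\Phi(x)=K(x,\cdot)$.

**Algorithms.** The training set $S$ consists of $n$ independent examples $z_i=(x_i,y_i)$ drawn from a distribution $\mu$ on $X\times\{-1,1\}$. Given a sequence $0<\lambda_n\le1$, let
$$f_S=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\varphi(y_if(x_i))+\lambda_n\|f\|^2 .$$
The *least-squares classifier* [4] uses $\varphi(t)=(1-t)^2$. The *SVM* [5] uses the hinge loss $\varphi(t)=\max(1-t,0)$. As in ref. 3, there is no offset. We write $S^1$ for $S$ without $z_1$, and compute $f_{S^1}$ with the same parameter $\lambda_n$.

**Errors.** The loss is $V(f,z)=\mathbf 1[\operatorname{sgn}f(x)\ne y]$, with $\operatorname{sgn}0=1$. Its mean under $\mu$ is $I[f]$ and its mean over $S$ is $I_S[f]$. The algorithm *generalizes* at $\mu$ if
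$$\Gamma_n=\mathbb E\,\big|I[f_S]-I_S[f_S]\big|\to0 .$$

**Stability.** The algorithm is *CVEEE$_{\rm loo}$ stable* at $\mu$ if the following three quantities tend to zero:
$$\beta_1=\mathbb E\,|V(f_S,z_1)-V(f_{S^1},z_1)|,\quad \beta_2=\mathbb E\,|I[f_S]-I[f_{S^1}]|,\quad \beta_3=\mathbb E\,|I_S[f_S]-I_{S^1}[f_{S^1}]| .$$
The condition $\beta_1\to0$ alone is *CV$_{\rm loo}$ stability*. As in ref. 2, the deleted index is fixed before the data are drawn. Since $V$ is bounded, convergence in mean and in probability are equivalent. A property holds *uniformly* if the convergence is uniform over all $\mu$.

---

**Box 2. Earlier results**

Bousquet and Elisseeff [3] proved uniform stability of regularization for Lipschitz losses. The resulting tail bounds have since been made nearly optimal [7, 8]. For classification, this theory bounds the expected error from above by an empirical margin loss. Margin bounds [9], including recent sharp ones for SVMs [10, 11], likewise need most training margins to be sufficiently large. They do not show that $I[f_S]-I_S[f_S]\to0$ for arbitrary distributions.

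The closest margin-free results are those of Devroye and Wagner. They treated the training error of linear and histogram rules [12], and the leave-one-out error of potential function rules [13], which are signs of sums of independent terms. Proving stability by showing that near-ties are improbable is an idea found there, and in the work of Caponnetto and Rakhlin on empirical risk minimization [14].

For the real-valued solution, Hable [15] proved asymptotic normality under smooth losses. Hable and Christmann [16] showed that a different property, qualitative robustness, holds for constant $\lambda_n$ and fails when $\lambda_n\to0$.

Opper and Urbanczik [17] found by methods of statistical physics that the training and test errors of SVMs can have different limits. Work on benign overfitting [18, 19] explains how many weak orthogonal features absorb individual labels. Our examples borrow that device, but they apply even when $n\lambda_n\to\infty$, so that all bounded Lipschitz losses generalize.

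---

We begin with the distribution-independent requirement of ref. 1.

**Theorem A.** *For the least-squares classifier the following are equivalent:*

1. *$\liminf\lambda_n>0$;*
2. *for every regular kernel, the algorithm is uniformly CVEEE$_{\rm loo}$ stable;*
3. *for every regular kernel, the algorithm generalizes uniformly.*

*If (1) fails, then for every $\eta>0$ there are a regular kernel and noise-free distributions $\mu_n$ such that, along a subsequence,*
$$\mathbb P\big(I_S[f_S]=0\ \text{ and }\ I[f_S]\ge1-\eta\big)\to1 .$$
*If $\lambda_n$ is constant, then for every sequence $a_n\to0$ there is a regular kernel with $\sup_\mu\Gamma_n\ge a_n$ for infinitely many $n$.*

The reason for stability is that one example moves $f_S(x)$ by about $1/n$, whereas sampling normally moves it by about $1/\sqrt n$. A single example therefore rarely decides the sign. For some distributions, however, the fluctuation of order $1/\sqrt n$ cancels exactly. We show that a fluctuation of order $1/n$ then survives, and that the effect of one example drops to $o(1/n)$. This is just enough for stability. The counterexample exploits the same cancellation, and it works however slowly $\lambda_n$ tends to zero.

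The cancellation requires the distribution to be tuned to $\lambda_n$. When the distribution is fixed, a second threshold appears.

**Theorem B.** *For the least-squares classifier the following are equivalent:*

1. *$\liminf\sqrt n\,\lambda_n>0$;*
2. *for every regular kernel and every $\mu$, the algorithm is CVEEE$_{\rm loo}$ stable at $\mu$;*
3. *for every regular kernel and every $\mu$, the algorithm generalizes at $\mu$.*

*If (1) fails, there are a regular kernel and a single distribution for which $I[f_S]=1/2$ always, while $\mathbb E\,I_S[f_S]\to0$ along a subsequence.*

Neither positive statement extends to the SVM. The corner of the hinge loss can hold $f_S$ at exactly $+1$ or $-1$ on part of the input space. Through the kernel, this can suppress its fluctuations in another part, where it is near zero. The failure occurs for the histogram intersection kernel, a standard choice in computer vision [20].

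**Theorem C.**

1. *Let $K((t,s),(t',s'))=\min(t,t')+\min(s,s')$ on $X=([1,2]\times\{0,1\})\cup\{(0,1)\}$. There is a distribution under which every classifier has expected error at least $0.21$, while the SVM satisfies*
$$\limsup_{n\to\infty}\mathbb E\,I_S[f_S]<0.20$$
*for every sequence with $\lambda_n\le10^{-4}$ and $n\lambda_n\to\infty$. In particular, the SVM is not CV$_{\rm loo}$ stable and does not generalize at this distribution.*
2. *Let $\lambda_n=\lambda$ be constant, with $0<2\lambda<\varepsilon<1/2$. There are a regular kernel and a single distribution under which every classifier has expected error at least $1/2-\varepsilon$, while the SVM satisfies $\mathbb P(I_S[f_S]=0)\to1$ along a subsequence.*

The proofs are given in Boxes 3–8.

For the square loss there are thus three scales of regularization. Bounded Lipschitz losses generalize when $\lambda_n\gg1/n$. A guarantee for the count of mistakes, valid for all regular kernels, requires $\lambda_n$ of order at least $1/\sqrt n$. Making that guarantee distribution-independent requires order one.

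The positive results use the full generality of ref. 1. They concern classifiers whose hypothesis space can have infinite VC dimension and whose classification loss is not uniformly stable in the sense of ref. 3. The negative results separate two algorithms often regarded as interchangeable. With the kernel and distribution of Theorem C(1) and $\lambda_n=10^{-4}$, least squares generalizes and the SVM does not.

The thresholds refer to the class of all regular kernels, and the kernels showing their necessity are built for the given sequence $\lambda_n$. For one fixed regular kernel, Theorem A and a diagonal argument give some sequence $\lambda_n\to0$ that generalizes uniformly. We do not determine the best such sequence for particular kernels, such as the Gaussian.

---

**Box 3. Reduction to a statement about signs**

Boxes 3–7 concern the square loss. Replace each example by $v=y\Phi(x)$. These vectors lie in a compact subset $D$ of the separable space $\mathcal H$, and $0\notin D$. We also write $\mu$ for the law of $v$. For a sample $T$ of size $m$ and parameter $\lambda=\lambda_n$, the solution is
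$$w_T=(\Sigma_T+\lambda)^{-1}b_T,\qquad b_T=\frac1m\sum_{v\in T}v,\qquad \Sigma_T=\frac1m\sum_{v\in T}v\otimes v .$$
The margin $yf_T(x)$ equals $\langle v,w_T\rangle$. When the margin is nonzero, its sign determines the loss.

**Property P.** For $m\in\{n-2,n-1\}$, let $T$ be a sample of size $m$, and let $u,u'$ be two further independent examples. With probability tending to one, the four numbers $\langle u,w_{T\cup U}\rangle$, $U\subseteq\{u,u'\}$, are nonzero and have the same sign.

Property P implies stability. Taking $m=n-2$ and $(u,u')=(v_1,v_2)$ gives $\beta_1\to0$. Exchanging the roles of $v_1$ and $v_2$ gives
$$\beta_3\le\tfrac1n+\mathbb P\big(V(f_S,z_2)\ne V(f_{S^1},z_2)\big)\to0 .$$
Taking $T=S^1$, $u'=v_1$ and a new example $u$ gives $\beta_2\to0$.

Stability implies generalization by theorem B of ref. 1, whose proof we recall in our notation. Let $d=I[f_S]-I_S[f_S]$, and let $d'$ be the same quantity for $S^1$. Symmetry and independence give, respectively,
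$$\mathbb E\,d^2=\mathbb E\big[d\,(I[f_S]-V(f_S,z_1))\big],\qquad 0=\mathbb E\big[d'\,(I[f_{S^1}]-V(f_{S^1},z_1))\big].$$
Subtracting yields $\Gamma_n^2\le\beta_1+2\beta_2+\beta_3$.

Both implications preserve uniformity in $\mu$. For Theorems A and B it therefore remains to derive P from (1), and to construct the examples.

---

**Box 4. Sufficiency in Theorem A**

Suppose that $\liminf\lambda_n>0$, but that the failure probability in P stays bounded away from zero along a subsequence, under distributions $\mu_n$. Passing to a further subsequence, assume that $\lambda_n\to\lambda>0$ and $\mu_n\to\mu$ weakly on $D$. By Skorokhod's representation and dominated convergence, it suffices to prove P when the two extra examples are deterministic sequences $u_n\to u$ and $u_n'\to u'$, with $u,u'\in\operatorname{supp}\mu$.

**Expansion.** Let $\psi(v)=(v,v\otimes v)$, with the Hilbert–Schmidt norm on the second component. Let $\theta_T$, $\theta_n$ and $\theta=(b,\Sigma)$ be its means under $T$, $\mu_n$ and $\mu$. Then
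$$\xi_n=\sqrt m\,(\theta_T-\theta_n)$$
converges in law to a centred Gaussian vector $G$ with the covariance of $\psi$ under $\mu$. Indeed, finite-dimensional projections converge by Lindeberg's theorem, and the remainders are uniformly small in mean square because $\psi(D)$ is compact.

Define $F_n(b,\Sigma)=\langle u_n,(\Sigma+\lambda_n)^{-1}b\rangle$, and define $F$ similarly from $u$ and $\lambda$. On the closed convex hull of $\psi(D)$, the derivatives of $F_n$ of each order are bounded and converge uniformly to those of $F$. With $B=D^2F(\theta)$, the margin $M_n=F_n(\theta_T)$ therefore satisfies
$$M_n=F_n(\theta_n)+\frac{DF_n(\theta_n)[\xi_n]}{\sqrt m}+\frac{B(\xi_n,\xi_n)}{2m}+o_P(1/m).\tag{1}$$

Put $A=(\Sigma+\lambda)^{-1}$, $w=Ab$ and $r(v)=1-\langle w,v\rangle$. The influence of $v$ is
$$\iota(v)=DF(\theta)[\psi(v)-\theta]=r(v)\langle u,Av\rangle-\lambda\langle u,Aw\rangle .$$
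This function is continuous and has $\mu$-mean zero. Adding $u_n$, $u'_n$ or both to $T$ changes $M_n$ by at most
$$\big(|\iota(u)|+|\iota(u')|+o_P(1)\big)/m.\tag{2}$$

**The nondegenerate cases.** If $\langle w,u\rangle\ne0$, then $M_n$ has a nonzero limit in probability and P follows. If $\iota$ does not vanish identically on $\operatorname{supp}\mu$, then $\sqrt m\,(M_n-F_n(\theta_n))$ has a nondegenerate normal limit. Hence $\mathbb P(|M_n|\le m^{-3/4})\to0$, and P follows from (2).

**The degenerate case.** Assume now that $\langle w,u\rangle=0$ and that $\iota=0$ on $\operatorname{supp}\mu$. Since $r(u)=1$,
$$r(v)\langle u,Av\rangle=\langle u,Au\rangle>0\qquad\text{for all }v\in\operatorname{supp}\mu.\tag{3}$$
The changes in (2) are now $o_P(1/m)$. It is thus enough to show that $\mathbb P(m|M_n|\le\epsilon_n)\to0$ for every sequence $\epsilon_n\to0$.

Some $v\in\operatorname{supp}\mu$ is not a multiple of $u$. Otherwise $r=1$ on the support, and (3) would force $\mu=\delta_u$. That would give $\langle w,u\rangle=\|u\|^2/(\|u\|^2+\lambda)>0$, a contradiction.

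Fix such a $v$ and let $e=\psi(v)-\psi(u)$. The first two derivatives of the solution along $\theta+te$ at $t=0$ are
$$\dot w=A\big(r(v)v-u\big),\qquad \ddot w=-2A(v\otimes v-u\otimes u)\dot w .$$
By (3), $\langle u,\dot w\rangle=0$. Using (3) again, and then the strict Cauchy–Schwarz inequality,
$$B(e,e)=-2\langle u,Av\rangle\langle v,\dot w\rangle=-2\big(\langle u,Au\rangle\langle v,Av\rangle-\langle u,Av\rangle^2\big)<0 .$$

Thus $B(\psi(\cdot),e)$ is nonconstant on the support, and $B(G,e)$ is a nondegenerate normal variable. Let $G'$ be an independent copy of $G$. Given $G$ with $B(G,e)\ne0$, the function $B(G,\psi(\cdot))$ is nonconstant on the support, so $B(G,G')$ is conditionally a nondegenerate normal variable. Hence $B(G,G')\ne0$ almost surely.

We finish by decoupling, as in Costello, Tao and Vu [21]. Split $T$ into parts of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, take an independent copy of each, and form the four combined samples. Two applications of Cauchy–Schwarz show that $\mathbb P(m|M_n|\le\epsilon_n)^4$ is at most the probability that this event holds for all four samples.

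In that case the alternating sum of the four values of $mM_n$ has modulus at most $4\epsilon_n$. The constant and linear terms of (1) cancel exactly in this sum, which therefore converges in law to $B(G,G')$. This limit has no atom at zero, so the probability tends to zero. ∎

---

**Box 5. The examples in Theorem A**

**Three vectors with equal influence.** Fix $0<\varepsilon\le1/5$ with $3\varepsilon\le\eta$, and set
$$p=(1-2\varepsilon,\varepsilon,\varepsilon),\qquad r=(1,\tfrac12,-\varepsilon),\qquad h^*=\mathbf 1-r,\qquad P=\operatorname{diag}p .$$
Note that $\sum_jp_j/r_j=0$. For $0<c<1$ define $\gamma_j=c/r_j$ and
$$a=Pr=(1-2\varepsilon,\tfrac\varepsilon2,-\varepsilon^2),\qquad a'=(1,0,0)-P\gamma=(1-cp_1,-2c\varepsilon,c).$$
Let $W$ be the matrix with columns $h^*,\gamma$. Then
$$C=W^{\mathsf T}[a\ \ a']=\begin{pmatrix}\varepsilon/4-\varepsilon^2(1+\varepsilon)&c\\ c&c-c^2\sum_jp_j/r_j^2\end{pmatrix}.$$
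The upper left entry is positive, so we can fix $c$ small enough that $C$ is positive definite.

The positive semidefinite matrix $M_0=WC^{-1}W^{\mathsf T}$ sends $a$ to $h^*$ and $a'$ to $\gamma$. The cross product $s=a\times a'$ has $s_1>0$ and $s_2,s_3<0$. For $\lambda>0$ put
$$M=M_0+ss^{\mathsf T}/\lambda .$$
A null vector of $M$ would lie in the span of $a,a'$ and be annihilated by $W^{\mathsf T}$. Since $C$ is invertible, $M$ is positive definite. Moreover $M^{-1}h^*=a$ and $M^{-1}\gamma=a'$.

Choose vectors $\omega_1,\omega_2,\omega_3$ with Gram matrix $M_0$, and orthonormal vectors $e_0,e_1,\dots$ orthogonal to them. The vectors
$$v_j=s_je_0+\sqrt\lambda\,\omega_j$$
have Gram matrix $\lambda M$. If they receive positive weights $q_j$, their least-squares margins minimize $\sum_jq_j(1-h_j)^2+h^{\mathsf T}M^{-1}h$. With $Q=\operatorname{diag}q$, this gives
$$h-h^*=(Q+M^{-1})^{-1}(Q-P)r .$$
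Now $h_1^*=0$ and $(1,0,0)=(Q+M^{-1})\gamma-(Q-P)\gamma$. Also $\gamma_jr_j=c$ and $(Q+M^{-1})^{-1}\preceq Q^{-1}$. For $q$ near $p$ it follows that
$$h_1=c\Big(\sum_jq_j-1\Big)+O(\|q-p\|^2),\qquad h=h^*+O(\|q-p\|),\tag{4}$$
with constants independent of $\lambda$.

**The distribution.** Take $\lambda=\lambda_n$ and $\delta^2=\lambda L$, with $L$ specified below. All labels are $+1$. The feature vector is $v_2$ or $v_3$, each with probability $\varepsilon$. Otherwise it is $v_1+\delta e_l$, with $l$ uniform on $\{1,\dots,n^3\}$. Let $n_j$ be the number of training examples of type $j$.

With probability at least $1-1/n$, no index $l$ is repeated. Write $h_j=\langle w,v_j\rangle$. For each sampled index, minimizing over $\langle w,e_l\rangle$ gives
$$\delta\langle w,e_l\rangle=\tau(1-h_1),\qquad \tau=\frac{L}{n+L},$$
and leaves the cost $(1-\tau)(1-h_1)^2/n$. Unsampled coordinates are zero. Therefore (4) applies with
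$$q=\big((1-\tau)n_1,\ n_2,\ n_3\big)/n .$$

Sampled vectors of type 1 have margin $h_1+\tau(1-h_1)$, and unsampled ones have margin $h_1$. Consequently,
$$-\tau<h_1<0,\quad h_2,h_3>0\qquad\Longrightarrow\qquad I_S[f_S]=0,\quad I[f_S]\ge p_1(1-n^{-2}).\tag{5}$$

**Vanishing regularization.** Along a subsequence with $\lambda_n\to0$, take $L=\min(\lambda_n^{-1/2},n^{1/2})$. Then $\delta\to0$, $\tau\to0$ and $n\tau\to\infty$. Since $\|q-p\|^2=O_P(1/n+\tau^2)$, equation (4) gives
$$h_1=-\tau\,(cp_1+o_P(1)).$$
As $0<cp_1<1$ and $h_2^*,h_3^*>0$, the hypothesis of (5) holds with probability tending to one.

One kernel accommodates the whole subsequence. At its $k$th term, assign the finitely many vectors of type $j$ to distinct points of the interval $(j+\frac1{k+2},\,j+\frac1{k+1})$. Assign their limit $s_je_0\ne0$ to the point $j$. This defines a continuous, nowhere zero feature map on a compact subset of $\mathbb R$, and hence a regular kernel.

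**Constant regularization.** Fix $\lambda$ and $\delta$, so that $L$ is constant. Then $n\tau\to L$ and
$$nh_1=-cp_1L+O(n\|q-p\|^2)+o_P(1).$$
The vector $\sqrt n\,(q-p)$ has a centred Gaussian limit, which gives positive mass to every neighbourhood of zero. So (5) applies with probability at least some $\pi(\delta)>0$ for all large $n$. Since $p_1\ge3/5$, we get $\Gamma_n\ge\pi(\delta)/2$ for all large $n$.

At stage $k$, take $\delta=1/k$ and a sample size $n\ge k$ so large that this bound holds and exceeds $a_n$. Assemble the kernel as before, now with limit vectors $v_j$. ∎

---

**Box 6. Sufficiency in Theorem B**

Fix $\mu$. By Box 4 and passage to subsequences, we may assume that $\lambda=\lambda_n\to0$ and $1/\lambda=O(\sqrt m)$. We show that the extra examples move the margin by $o_P(m^{-1/2})$, and that the margin is rarely that small.

**Notation and moments.** Define $J:\mathcal H\to L^2(\mu)$ by $(Jw)(v)=\langle w,v\rangle$. Set
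$$\Sigma=J^*J,\quad A=(\Sigma+\lambda)^{-1},\quad w_\lambda=AJ^*1,\quad r_\lambda=1-Jw_\lambda,\quad \ell(v)=\langle v,Av\rangle .$$
By the spectral theorem, $\|JA^{1/2}\|\le1$, and $JAJ^*$ converges strongly to the orthogonal projection $\Pi$ onto the closure of the range of $J$. In particular $r_\lambda\to r_0=1-\Pi1$ in $L^2(\mu)$.

Almost every $v$ is orthogonal to $\ker\Sigma$. Hence $\lambda\ell(v)\to0$ almost everywhere, and $\lambda\ell$ is uniformly bounded. Since the functions $r_\lambda^2$ are uniformly integrable,
$$\mathbb E\,\ell^2=o(m),\qquad \mathbb E\,r_\lambda^2\ell=o(\sqrt m).\tag{6}$$

The normal equations give
$$w_T-w_\lambda=A^{1/2}(\mathrm{Id}+\Delta_T)^{-1}g_T,\tag{7}$$
where
$$\Delta_T=A^{1/2}(\Sigma_T-\Sigma)A^{1/2},\qquad g_T=A^{1/2}\Big(\frac1m\sum_{v\in T}r_\lambda(v)v-\lambda w_\lambda\Big).$$
Both are centred averages of independent terms. Their mean squared norms, Hilbert–Schmidt for $\Delta_T$, are at most $\mathbb E\ell^2/m$ and $\mathbb Er_\lambda^2\ell/m$. Thus
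$$\|\Delta_T\|=o_P(1),\qquad\|g_T\|=o_P(m^{-1/4}).\tag{8}$$
In particular, $\langle u,w_T\rangle\to(\Pi1)(u)$ in probability.

**Adding examples.** For $U\subseteq\{u,u'\}$,
$$w_{T\cup U}-w_T=\frac{(\Sigma_{T\cup U}+\lambda)^{-1}}{m+|U|}\sum_{v\in U}\big[(1-\langle w_T,v\rangle)v-\lambda w_T\big].$$
By (8), $(\Sigma_{T\cup U}+\lambda)^{-1}\preceq3A$ with probability tending to one. For $v\in U$ we have $\langle w_T,v\rangle=O_P(1)$ and $\sqrt{\ell(u)\ell(v)}=o_P(\sqrt m)$. Also $\|\lambda(\Sigma_{T\cup U}+\lambda)^{-1}\|\le1$ and $\|w_T\|\le\lambda^{-1/2}=O(m^{1/4})$. The margin of $u$ therefore changes by $o_P(m^{-1/2})$.

Let $Z_0=\{v:(\Pi1)(v)=0\}$. Outside $Z_0$ the margin has a nonzero limit. It remains to show that, for every sequence $\epsilon_n\to0$,
$$\mathbb P\big(u\in Z_0,\ \sqrt m\,|\langle u,w_T\rangle|\le\epsilon_n\big)\to0.\tag{9}$$

**Shifting the margin.** Fix $E\subseteq Z_0$ with $\mu(E)>0$, and put $\rho=\mathbf 1_E/\mu(E)-1$. Give each position in $T$ an independent uniform mark in $[0,1]$ and an independent substitute drawn from $\mu(\cdot\mid E)$. For fixed $t\ge0$, form $T^t$ by using the substitute wherever the mark is at most $t/\sqrt m$.

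The differences $\Delta_{T^t}-\Delta_T$ and $g_{T^t}-g_T$ are averages of independent terms, each nonzero with probability at most $t/\sqrt m$. The mean of the first has operator norm $O(m^{-1/2})$, and the mean of the second is $tm^{-1/2}A^{1/2}J^*(\rho r_\lambda)$. Their variances are $O(m^{-3/2}\mathbb E\ell^2)$ and $O(m^{-3/2}\mathbb Er_\lambda^2\ell)$. By (6),
$$\|\Delta_{T^t}-\Delta_T\|=o_P(m^{-1/4}),\qquad g_{T^t}-g_T=\frac{t}{\sqrt m}A^{1/2}J^*(\rho r_\lambda)+o_P(m^{-1/2}).$$

Equation (7) holds for both samples, so
$$w_{T^t}-w_T=A^{1/2}(\mathrm{Id}+\Delta_{T^t})^{-1}\Big[g_{T^t}-g_T-(\Delta_{T^t}-\Delta_T)(\mathrm{Id}+\Delta_T)^{-1}g_T\Big].$$
By (8) and the preceding estimates, $\sqrt m\,J(w_{T^t}-w_T)=t\,JAJ^*(\rho r_\lambda)+o_P(1)$ in $L^2(\mu)$. Since $\Pi r_0=0$ and $r_0=1$ on $E$,
$$\sqrt m\,\langle u,w_{T^t}-w_T\rangle\ \longrightarrow\ \frac{t\,(\Pi\mathbf 1_E)(u)}{\mu(E)}\quad\text{in probability}.\tag{10}$$

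**Small margins are rare.** Define
$$\Omega_t=\big\{(\Pi\mathbf 1_E)(u)\ne0,\ \sqrt m\,|\langle u,w_{T^t}\rangle|\le\epsilon_n\big\}.$$
By (10), $\mathbb P(\Omega_t\cap\Omega_{t'})\to0$ whenever $t\ne t'$. The entries of $T^t$ are independent with density $1+t\rho/\sqrt m$ relative to $\mu$. The $\chi^2$ divergence of the law of $T^t$ from that of $T$ is therefore at most $e^{t^2/\mu(E)}-1$, and its square root bounds $|\mathbb P(\Omega_t)-\mathbb P(\Omega_0)|$.

Summing over $t=1/k^2,2/k^2,\dots,k/k^2$ gives
$$\limsup\mathbb P(\Omega_0)\le\frac1k+\Big(e^{1/(k^2\mu(E))}-1\Big)^{1/2}.$$
Letting $k\to\infty$ shows that $\mathbb P(\Omega_0)\to0$.

Finally, countably many sets $\{\Pi\mathbf 1_E\ne0\}$ with $E\subseteq Z_0$ cover $Z_0$ up to a null set. To see this, choose a countable union that covers the largest possible measure, and suppose the remainder has positive measure. Because $0\notin D$, the remainder contains a set $E$ of positive measure and of diameter so small that $J^*\mathbf 1_E=\int_Ev\,d\mu\ne0$. Then
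$$\int_E\Pi\mathbf 1_E\,d\mu=\|\Pi\mathbf 1_E\|^2>0,$$
which contradicts maximality. Finitely many of these sets thus cover all but an arbitrarily small part of $Z_0$, and (9) follows. ∎

---

**Box 7. The example in Theorem B**

Let $\mathcal C=\prod_{k\ge1}\{1,\dots,N_k\}$, embedded as a Cantor set in $[1,2]$, and define the regular kernel
$$K_{\mathcal C}(x,x')=\sum_{j\ge0}2^{-j}\,\mathbf 1[x\text{ and }x'\text{ agree in their first }j\text{ coordinates}].$$
Let $x$ be uniform on $\mathcal C$ and let $y$ be an independent fair sign. Every classifier has expected error $1/2$.

We choose increasing sample sizes $n_k$ inductively and set $N_k=n_k^3$. At stage $k$, the first $k-1$ coordinates divide $\mathcal C$ into $R_k=N_1\cdots N_{k-1}$ *cells*, whose number is already fixed.

For $n=n_k$, the $k$th coordinates of the inputs are distinct with probability at least $1-1/n$. The Gram matrix is then
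$$G_0+\delta^2\,\mathrm{Id},\qquad\delta^2=2^{1-k},\tag{11}$$
where $G_0$ is positive semidefinite, depends only on the cells, and has rank at most $R_k$.

Put $\Lambda=n\lambda_n$ and $H_0=G_0(G_0+\delta^2+\Lambda)^{-1}$. If $\mathbf y$ is the vector of labels, the vector of fitted values is
$$\mathbf y-\Lambda(G_0+\delta^2+\Lambda)^{-1}\mathbf y=\frac{\delta^2\mathbf y+\Lambda H_0\mathbf y}{\delta^2+\Lambda}.$$
A mistake at $i$ requires $|(H_0\mathbf y)_i|\ge\delta^2/\Lambda$. Given the inputs, $\mathbb E\|H_0\mathbf y\|^2=\operatorname{tr}H_0^2\le R_k$. Markov's inequality gives
$$\mathbb E\,I_S[f_S]\le\frac1n+4^{k-1}R_k\,n\lambda_n^2 .$$
If $\liminf\sqrt n\,\lambda_n=0$, we can choose $n_k$ to make this less than $1/k$. ∎

---

**Box 8. The examples in Theorem C**

Write $\lambda=\lambda_n$. By the standard optimality conditions, $f$ is the SVM solution if and only if
$$f=\frac1{2\lambda n}\sum_i\alpha_iy_iK(x_i,\cdot),\qquad0\le\alpha_i\le1,\tag{12}$$
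with $\alpha_i=1$ when $y_if(x_i)<1$ and $\alpha_i=0$ when $y_if(x_i)>1$.

**Part (1).** Use the following probabilities. On each segment, $t$ is uniform on $[1,2]$ and independent of the label.

| Input | $y=+1$ | $y=-1$ |
|---|---|---|
| lower segment $(t,0)$ | 0.63 | 0.12 |
| upper segment $(t,1)$ | 0.04 | 0.04 |
| the point $(0,1)$ | 0.05 | 0.12 |

The Bayes error is $0.12+0.04+0.05=0.21$.

Let $\tilde f$ minimize the SVM objective with the term for $z_1$ omitted and the factor $1/n$ retained. It satisfies (12) with $i\ge2$, and all sums below exclude $i=1$. Writing $x_i=(t_i,s_i)$, we have $\tilde f(t,s)=g(t)+\sigma s$, where
$$g(t)=\frac1{2\lambda n}\sum_i\alpha_iy_i\min(t_i,t),\qquad\sigma=\frac1{2\lambda n}\sum_{s_i=1}\alpha_iy_i .$$
On $[0,\infty)$ the function $g$ is piecewise linear. It vanishes at $0$, is linear on $[0,1]$ and is constant beyond $2$. For $0\le a<b\le\infty$,
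$$2\lambda n\,\big(g'(a+)-g'(b-)\big)=\sum_{a<t_i<b}\alpha_iy_i.\tag{13}$$

*Step 1: $\sigma=-1$ with probability tending to one.* If $\sigma>-1$, all negative examples at $(0,1)$ have $\alpha_i=1$. Then $2\lambda\sigma\le-0.12+0.05+0.04+o_P(1)$, which contradicts $2\lambda\sigma>-0.0002$.

If $\sigma<-1$, those examples have $\alpha_i=0$, and the positive examples at $(0,1)$ have $\alpha_i=1$. Then $2\lambda\sigma\ge0.05-0.04+o_P(1)$, which contradicts $\sigma<0$.

*Step 2: $\tilde f$ often vanishes on the upper segment.* Condition on $z_1$ being a negative example on that segment, with $t_1\ge1.001$. Give each other example on the two segments a score $\zeta_i$. The score is $-1$ for a negative example, $+1$ for a positive upper example and $0$ for a positive lower example. When $\sigma=-1$, the optimality conditions imply
$$g(t_i)>1\ \Rightarrow\ \alpha_iy_i\le\zeta_i,\qquad g(t_i)<1\ \Rightarrow\ \alpha_iy_i\ge y_i.\tag{14}$$

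Read these examples in order of $t_i$, moving away from $t_1$, once to the left and once to the right. Call $t_1$ *good* if, in both directions, all partial sums of $\zeta_i$ are at most zero and all partial sums of $y_i$ are at least zero.

Given the positions, these sums are random walks, and the two directions are independent. By the gambler's ruin formula, a score walk reaches $+1$ with probability at most $4/16$, and a label walk reaches $-1$ with probability at most $16/67$. Therefore
$$\mathbb P(t_1\text{ is good})\ge\big(1-\tfrac14-\tfrac{16}{67}\big)^2>0.2613 .$$
Also, with probability tending to one,
$$\sum_{0<t_i<t_1}y_i>2\lambda n,\tag{15}$$
because this sum divided by $n$ tends to $0.51(t_1-1)>0.0002$.

Suppose that $\sigma=-1$, that $t_1$ is good and that (15) holds. We claim that $g(t_1)=1$.

If $g(t_1)>1$, let $(a,b)$ be the component of $\{g>1\}$ containing $t_1$. Then $g'(a+)>0\ge g'(b-)$. By (13) and (14), the scores in $(a,b)$ have positive sum, which contradicts goodness.

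If $g(t_1)<1$, let $(a,b)$ be the component of $\{t>0:g(t)<1\}$ containing $t_1$. Then $g'(b-)\ge0$. When $a>0$ we have $g'(a+)<0$, so the labels in $(a,b)$ have negative sum, which again contradicts goodness. When $a=0$ we have $g'(0+)=g(1)<1$, so these labels have sum less than $2\lambda n$. This contradicts (15) together with goodness on the right.

Thus $\tilde f(x_1)=g(t_1)+\sigma=0$. Since $0.999\times0.2613>0.26$, integrating over $z_1$ gives, for large $n$,
$$\mathbb P\big(x_1\text{ is on the upper segment},\ y_1=-1,\ \tilde f(x_1)=0\big)\ge0.04\times0.26=0.0104.\tag{16}$$

*Step 3: restoring $z_1$.* The objectives are strictly convex, so either $f_S=\tilde f$ or $f_S$ has strictly smaller hinge loss at $z_1$. In both cases $V(f_S,z_1)\le V(\tilde f,z_1)$.

On the event in (16), $f_S\ne\tilde f$ almost surely. Indeed, equality would force $\alpha_1=1$ in (12). Then $f_S(\cdot,0)$ would have a kink at $t_1$, where $\tilde f(\cdot,0)$ has none. Hence $y_1f_S(x_1)>0$ on this event, whereas $\tilde f$ misclassifies $z_1$. By symmetry,
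$$\mathbb E\,I_S[f_S]=\mathbb E\,V(f_S,z_1)\le\mathbb E\,I[\tilde f]-0.0104 .$$

*Step 4: $\tilde f$ is nearly optimal.* Let $R$ denote expected hinge loss. The function $f^*=K((1,0),\cdot)-K((0,1),\cdot)$ has $\|f^*\|^2=2$ and $R(f^*)=0.42$.

For a bounded kernel, uniform stability [3] bounds the mean difference between the expected and empirical hinge losses of an SVM by $O(1/(n\lambda))$. Comparing the objectives of $\tilde f$ and $f^*$ therefore gives
$$\mathbb E\,R(\tilde f)\le0.42+2\lambda+o(1).$$
Zhang's inequality [22] states that $I[f]-I^*\le R(f)-2I^*$, where $I^*$ is the Bayes error. Hence $\mathbb E\,I[\tilde f]\le0.2102+o(1)$, and
$$\limsup\mathbb E\,I_S[f_S]\le0.1998 .$$
Both $\mathbb E\,I[f_S]$ and $\mathbb E\,V(f_{S^1},z_1)$ are at least $0.21$. Thus $\Gamma_n$ and $\beta_1$ eventually exceed $0.01$.

**Part (2).** Use the construction of Box 7 with a new choice of the $n_k$. On $X=(\mathcal C\times\{0,1\})\cup\{(0,1)\}$ put
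$$K((t,s),(t',s'))=K_{\mathcal C}(t,t')+ss',\qquad K_{\mathcal C}(0,\cdot)=0 .$$
Let $t$ be uniform on $\mathcal C$. With probability $\varepsilon$ the example is $(t,0)$ with label $+1$, and with probability $\varepsilon$ it is $(0,1)$ with label $-1$. Otherwise it is $(t,1)$ with an independent fair label. The Bayes error is $1/2-\varepsilon$.

At stage $k$, let $m_c$ count the lower examples in cell $c$, and let $Y_c$ be the sum of the upper labels in that cell. Let $m_0$ count the examples at $(0,1)$. The terms $j<k$ of $K_{\mathcal C}$ define a positive definite matrix $\bar G$ indexed by the cells, whose rows have a common average $\kappa\ge1$.

Assign coefficient $1$ to the upper examples, $\alpha_c$ to the lower examples in cell $c$, and $\alpha_0$ to the examples at $(0,1)$, where
$$\sum_{c'}\bar G_{cc'}(m_{c'}\alpha_{c'}+Y_{c'})+\delta^2\alpha_c=2\lambda n,\qquad \sum_cY_c-m_0\alpha_0=-2\lambda n .$$
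For fixed $k$ and $n\to\infty$, the law of large numbers shows that this system is invertible with probability tending to one, and that
$$\alpha_c\to\frac{2\lambda}{\varepsilon\kappa},\qquad\alpha_0\to\frac{2\lambda}{\varepsilon}$$
in probability. Both limits lie in $(0,1)$. Choose $n_k>\max(n_{k-1},1/\lambda)$ so large that all these coefficients lie in $(0,1)$ with probability at least $1-1/k$. Then set $N_k=n_k^3$.

With probability at least $1-1/k-1/n_k$, the decomposition (11) also holds. The function defined by (12) then has margin exactly $1$ at the lower examples and at $(0,1)$. At an upper example in cell $c$, its margin is
$$\frac{\delta^2(1-y_i\alpha_c)}{2\lambda n}\in(0,1).$$
All optimality conditions hold, so this function is $f_S$, and it makes no training error. ∎

---

1. Poggio, T., Rifkin, R., Mukherjee, S. & Niyogi, P. General conditions for predictivity in learning theory. *Nature* **428**, 419–422 (2004).
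2. Mukherjee, S., Niyogi, P., Poggio, T. & Rifkin, R. Learning theory: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. *Adv. Comput. Math.* **25**, 161–193 (2006).
3. Bousquet, O. & Elisseeff, A. Stability and generalization. *J. Mach. Learn. Res.* **2**, 499–526 (2002).
4. Rifkin, R., Yeo, G. & Poggio, T. Regularized least-squares classification. In *Advances in Learning Theory: Methods, Models and Applications* (IOS Press, 2003).
5. Cortes, C. & Vapnik, V. Support-vector networks. *Mach. Learn.* **20**, 273–297 (1995).
6. Zhang, T. Leave-one-out bounds for kernel methods. *Neural Comput.* **15**, 1397–1437 (2003).
7. Feldman, V. & Vondrák, J. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *Proc. COLT* (2019).
8. Bousquet, O., Klochkov, Y. & Zhivotovskiy, N. Sharper bounds for uniformly stable algorithms. In *Proc. COLT* (2020).
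9. Koltchinskii, V. & Panchenko, D. Empirical margin distributions and bounding the generalization error of combined classifiers. *Ann. Stat.* **30**, 1–50 (2002).
10. Grønlund, A., Kamma, L. & Larsen, K. G. Near-tight margin-based generalization bounds for support vector machines. In *Proc. ICML* (2020).
11. Hanneke, S. & Kontorovich, A. Sharp margin-based generalization bounds for realizable SVM. Preprint, arXiv:2609.17845 (2026).
12. Devroye, L. & Wagner, T. Distribution-free performance bounds with the resubstitution error estimate. *IEEE Trans. Inform. Theory* **25**, 208–210 (1979).
13. Devroye, L. & Wagner, T. Distribution-free performance bounds for potential function rules. *IEEE Trans. Inform. Theory* **25**, 601–604 (1979).
14. Caponnetto, A. & Rakhlin, A. Stability properties of empirical risk minimization over Donsker classes. *J. Mach. Learn. Res.* **7**, 2565–2583 (2006).
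15. Hable, R. Asymptotic normality of support vector machine variants and other regularized kernel methods. *J. Multivar. Anal.* **106**, 92–117 (2012).
16. Hable, R. & Christmann, A. On qualitative robustness of support vector machines. *J. Multivar. Anal.* **102**, 993–1007 (2011).
17. Opper, M. & Urbanczik, R. Asymptotic universality for learning curves of support vector machines. In *Advances in Neural Information Processing Systems 14* (2001).
18. Bartlett, P. L., Long, P. M., Lugosi, G. & Tsigler, A. Benign overfitting in linear regression. *Proc. Natl Acad. Sci. USA* **117**, 30063–30070 (2020).
19. Muthukumar, V. et al. Classification vs regression in overparameterized regimes: does the loss function matter? *J. Mach. Learn. Res.* **22**(222), 1–69 (2021).
20. Maji, S., Berg, A. C. & Malik, J. Classification using intersection kernel support vector machines is efficient. In *Proc. CVPR* (2008).
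21. Costello, K. P., Tao, T. & Vu, V. Random symmetric matrices are almost surely nonsingular. *Duke Math. J.* **135**, 395–413 (2006).
22. Zhang, T. Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Stat.* **32**, 56–85 (2004).
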